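# Monotonic Improvement without Stability: A Dichotomy for Proximal Inverse Reward Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for inverse reinforcement learning (IRL) are called stable because each reward update increases a likelihood objective. We ask whether the learned behavior then settles down. On finitely many demonstrations the objective can be unbounded, so monotonicity alone does not decide this. We answer the question for the update of Proximal Inverse Reward Optimization (PIRO), whose trust region is weighted by the learner's own rollouts.

Our main result is a *dichotomy* for rewards built from a finite dictionary of feature vectors. If the vectors are linearly independent, the learner's occupancy measure always converges, and it minimizes a Jensen–Shannon-type divergence at rate $O(1/k)$. If they satisfy any linear relation, PIRO can approximate *every* smooth dynamical system while its objective strictly increases at each step. In an explicit eleven-state example, the policy cycles forever for every bounded, non-summable choice of step sizes. Finally, we give a barrier penalty that yields PIRO's direction in the convergent case and converges for every linear reward class.

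## 1 Introduction

In forward reinforcement learning, monotonic improvement is a statement about a bounded quantity, the return. In IRL the improved quantity is computed from demonstrations, and it need not be bounded.

Chen et al. [1] proposed monotonic improvement as a notion of stability for IRL. Their Trust Region Reward Optimization (TRRO) measures a reward update in the supremum norm. Their practical algorithm, PIRO, replaces this by an $L^2$ norm over the demonstrations and the current rollouts. Both increase the gap between the demonstrated return and the optimal soft return. For the exact expert occupancy, this gap is the log-likelihood of the expert. For a finite sample under random dynamics it is not [2], and it may increase to $+\infty$. Most experiments in [1] use a single demonstration.

This leaves a **question**: *when the objective improves at every step, what does the policy converge to?*

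Our **key observation** is that, when no policy matches the sample, the reward drifts forever and the trust region selects the behavior. A fixed trust region selects a projection of the sample onto the achievable occupancies. A trust region that depends on the rollouts lets the policy move its own target. Our contributions are as follows.

- We prove a **dichotomy** for PIRO. Linearly independent feature vectors give convergence to an explicit limit. Every linearly dependent dictionary, even $\{+1,-1\}$, gives arbitrary dynamics together with strict monotonic improvement. (Sec. 4.1)
- We give an **explicit cycle** with eleven states and four reward parameters. Decaying the step size does not remove it, and it also occurs when the trust-region problem is replaced by two gradient steps. (Sec. 4.2)
- We give a **barrier algorithm** that has PIRO's update direction in the convergent case. It is monotone and convergent for every linear reward class, and its limit has a finite-sample guarantee. (Sec. 5)

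Fixed trust regions, including a supremum-norm ball, give convergence on all of these instances (Sec. 3). The change of norm from TRRO to PIRO therefore changes the qualitative behavior of the method.

## 2 Preliminaries

### 2.1 Maximum Entropy RL

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transitions $P$ and discount $\gamma\in(0,1)$, in which every state is reachable. Put $H=1/(1-\gamma)$. The occupancy measure of a policy is
$$\rho^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a).$$
These measures form a polytope $\Omega$. Define
$$\mathcal H(\pi)=\langle\rho^\pi,-\log\pi\rangle,\qquad V(r)=\max_\pi\ \langle\rho^\pi,r\rangle+\mathcal H(\pi),\qquad D(\pi\|\pi')=\Big\langle\rho^\pi,\log\frac{\pi}{\pi'}\Big\rangle .$$
The maximizer $\pi_r$ is the softmax of the optimal soft $Q$-function, and its occupancy is positive. For every policy $\pi$ we have the standard identity [1, Proposition 1]
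$$V(r)-\langle\rho^\pi,r\rangle-\mathcal H(\pi)=D(\pi\|\pi_r).\tag{1}$$

### 2.2 IRL from Finitely Many Demonstrations

We observe $N$ independent infinite trajectories of an expert with occupancy $\rho_E$. Let $\hat\rho$ be the average of their normalized discounted visit counts. Rewards range over a linear space $\mathcal R\subseteq\mathbb R^{\mathcal S\times\mathcal A}$, and the objective is
$$\hat\ell(r)=\langle\hat\rho,r\rangle-V(r).$$
By (1), this is the expected log-likelihood when $\hat\rho=\rho_E$.

Call the sample *matchable* if some $\rho\in\Omega$ has $\langle\rho,f\rangle=\langle\hat\rho,f\rangle$ for all $f\in\mathcal R$. For tabular rewards this fails, for instance, whenever a demonstrated action has a possible successor that no demonstration visits.

### 2.3 The PIRO Update

Let $r_k\in\mathcal R$ be the current reward, with optimal policy $\pi_k$ and occupancy $\rho_k$. Policies are computed exactly, as in the theory of [1], and rollout averages are replaced by expectations. For a reward increment $v$, PIRO's penalized surrogate is, up to a constant,
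$$\langle\hat\rho-\rho_k,v\rangle-\mu\|v\|_k,\qquad \|v\|_k^2=\langle\hat\rho+\rho_k,v^2\rangle .\tag{2}$$
The coefficient $\mu$ is adapted to keep the step near a target length. Among increments of any given length, (2) is maximized in the direction $u_k$ below. We therefore study
$$u_k=\arg\max_{u\in\mathcal R}\ \langle\hat\rho-\rho_k,u\rangle-\tfrac12\|u\|_k^2,\qquad r_{k+1}=r_k+\eta_ku_k,\tag{PIRO}$$
with step sizes $\eta_k>0$. This covers both a hard trust region and a squared penalty. Equivalently, $u_k$ is the $\|\cdot\|_k$-orthogonal projection of $(\hat\rho-\rho_k)/(\hat\rho+\rho_k)$ onto $\mathcal R$.

For matchable samples, monotonic improvement does lead to convergence.

**Proposition 1.** *The objective $\hat\ell$ is bounded above on $\mathcal R$ if and only if the sample is matchable. For every sufficiently small constant step size, (PIRO) never decreases $\hat\ell$. If the sample is also matchable, $\rho_k$ converges to the matching occupancy of maximum entropy.*

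*Proof.* In Appendix A.2. ∎

## 3 A Unified View of Fixed Trust Regions

We first treat penalties that do not depend on the current policy. Let $\psi:\mathcal R\to[0,\infty]$ be convex and lower semicontinuous, with $\psi(0)=0$ and $\psi(u)/\|u\|_\infty\to\infty$ as $\|u\|_\infty\to\infty$. It may depend on the demonstrations. Define
$$G_\psi(\rho)=\max_{u\in\mathcal R}\ \langle\hat\rho-\rho,u\rangle-\psi(u).\tag{3}$$
Every maximizer satisfies $\psi(u)\le2\|u\|_\infty$. Hence all maximizers, for all $\rho\in\Omega$, have $\|u\|_\infty\le U$ for some constant $U>0$.

**Theorem 2.** *Let $r_{k+1}=r_k+\eta_ku_k$, where $u_k$ attains (3) at $\rho_k$. Take $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and use either of the rules*
$$\eta_k=\alpha_k\qquad\text{or}\qquad\eta_k=\alpha_k\langle\hat\rho-\rho_k,u_k\rangle/(HU^2).$$
*Then $\rho_k$ converges to a minimizer of $G_\psi$ over $\Omega$, whether or not the sample is matchable. Under the second rule, $\hat\ell(r_k)$ is nondecreasing.*

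*Proof.* In Appendix A.3. ∎

The function $G_\psi$ is the adversarial imitation objective of Ho and Ermon [3] without its entropy term. A penalty on the reward *increment* thus acts in the limit like their penalty on the reward itself. A supremum-norm ball gives moment matching, which for tabular rewards is total variation matching. Ordinary gradient ascent gives Euclidean matching of feature expectations.

## 4 Trust Regions Weighted by Rollouts

### 4.1 The Dichotomy

A *dictionary* is a finite set of distinct nonzero vectors $\{\phi_y\}_{y\in Y}$ that span $\mathbb R^n$. A reward class is *built from* the dictionary if it has the following form. There are parameter blocks $\theta_1,\dots,\theta_J\in\mathbb R^n$. Each state-action pair either has reward zero, or carries a label $(j,y)$ and has reward $\theta_j\cdot\phi_y$.

Call a nonempty set of all pairs with a given label a *cell*. If the dictionary is linearly independent, each cell has a freely chosen reward. This case includes tabular rewards, unrestricted state-only rewards and state aggregation. Summing over cells, define
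$$K(\rho)=\sum_C\Big[\rho(C)-\hat\rho(C)+2\hat\rho(C)\log\frac{2\hat\rho(C)}{\hat\rho(C)+\rho(C)}\Big],\tag{4}$$
where the logarithmic term is zero if $\hat\rho(C)=0$. When the cells cover all pairs, $K(\rho)=2\,\mathrm{KL}\big(\hat\rho\,\|\,\tfrac{\hat\rho+\rho}2\big)$ at the level of cells. Up to scale, this is one of the two terms of the Jensen–Shannon divergence [4].

**Theorem 3 (Dichotomy).** *Fix a dictionary and a discount $\gamma$.*

**(a)** *Suppose the dictionary is linearly independent. Take any MDP, any sample, any reward class built from the dictionary, and steps $\eta_k\le1-\gamma$ with $\sum\eta_k=\infty$. Under (PIRO), $\hat\ell(r_k)$ is nondecreasing, $K(\rho_k)$ is nonincreasing, and $\rho_k$ converges to a minimizer of $K$ over $\Omega$. If $r_0=0$, then*
$$K(\rho_k)-\min_\Omega K\le\frac{\log|\mathcal A|}{\eta_0+\dots+\eta_{k-1}} .$$

**(b)** *Suppose the dictionary is linearly dependent. Let $m,N\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $F:[-1,1]^m\to\mathbb R^m$ be any $C^1$ map. Then there exist:*

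- *an MDP with actions $\pm1$, whose initial state is uniform on $s_1,\dots,s_m$;*
- *a state-only reward class built from the dictionary, which realizes every vector of logits $x_i=\frac12\log\frac{\pi(+1|s_i)}{\pi(-1|s_i)}$;*
- *a constant $c_0>0$ and a map $\tilde F$ with $\|\tilde F-F\|_{C^1}\le\varepsilon$,*

*such that, for every expert, the following holds with probability at least $1-\delta$ over $N$ demonstrations. The demonstrations visit every label. For every initial reward and all positive step sizes, (PIRO) satisfies*
$$\hat\ell(r_{k+1})>\hat\ell(r_k)\qquad\text{and}\qquad x^{k+1}=x^k+c_0\eta_k\,\tilde F(\tanh x^k),\tag{5}$$
*where $\tanh$ acts coordinatewise.*

*Proof.* In Appendices A.4 and A.5. ∎

The mechanism in (b) is simple. A linear relation among the feature vectors lets the policy move probability between states without changing any feature expectation. For a suitable relation, this still changes the second moments of the features, and hence the trust region. One decision can then influence the update of another without a reciprocal effect. Each parameter block acts as one neuron in a network that approximates $F$.

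Recursion (5) is Euler's method for $\dot x=\tilde F(\tanh x)$. Every compactly supported $C^1$ vector field on $\mathbb R^m$ has the form $F\circ\tanh$. So every behavior that persists under small $C^1$ perturbations on a compact set occurs in the small-step flow of PIRO. Examples are any finite number of attracting equilibria, attracting periodic orbits, and horseshoes when $m\ge3$. Yet the objective being increased is concave.

In discrete time we obtain an exact criterion.

**Corollary 4.** *Fix a dictionary, $\gamma$, and steps $\eta_k\le1-\gamma$ with $\sum\eta_k=\infty$. The occupancies under (PIRO) converge for all MDPs, samples, reward classes built from the dictionary, and initial rewards if and only if the dictionary is linearly independent.*

*Proof.* In Appendix A.6. ∎

For example, the dictionary $\{1\}$ always gives convergence. The dictionaries $\{1,-1\}$, $\{1,2\}$ and $\{(1,0),(0,1),(1,1)\}$ do not. The last describes two overlapping indicator features.

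### 4.2 An Explicit Cycle

The actions are $\pm1$, and the initial state is uniform on $s_1,s_2$. There are nine absorbing states: $\bot$, and $(i,\sigma,\tau)$ for $i\in\{1,2\}$ and $\sigma,\tau\in\{\pm1\}$. The reward is $\tau\theta_{i\sigma}$ at $(i,\sigma,\tau)$ and zero elsewhere. For $q\in\mathbb R^2$ put
$$L_1=\tfrac52q_1+q_2,\qquad L_2=\tfrac52q_2-q_1,\qquad A_{i\sigma}(q)=3+\sigma q_i,\qquad B_{i\sigma}(q)=6+\sigma L_i .$$
Fix $\kappa\in(0,1)$, and let $e_1,e_2$ be the coordinate vectors. The transitions are
$$P(\bot\mid s_j,a)=1-\kappa,\qquad P\big((i,\sigma,\tau)\mid s_j,a\big)=\frac\kappa{48}\big[B_{i\sigma}(2ae_j)+\tau A_{i\sigma}(2ae_j)\big].$$
The eight brackets are nonnegative and sum to $48$.

This example also covers inexact optimization of (2). Write $r_\theta=\theta\cdot\phi$, $g=\langle\hat\rho-\rho_k,\phi\rangle$ and $\Sigma=\langle\hat\rho+\rho_k,\phi\phi^\top\rangle$. Two gradient steps on (2), with learning rate $\eta_k$ and the zero subgradient of the penalty at $v=0$, give
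$$\theta^{k+1}=\theta^k+\eta_k\Big(2g-\mu\frac{\Sigma g}{\sqrt{g^\top\Sigma g}}\Big).\tag{6}$$

**Theorem 5.** *Suppose all demonstrations end in $\bot$, which has probability $(1-\kappa)^N$. Let the initial policy be non-uniform, and let the steps be bounded with $\sum\eta_k=\infty$. Run either (PIRO), or (6) with $\mu=\frac83\sqrt{\gamma\kappa/24}$. Then $\hat\ell(r_k)$ strictly increases, and each of the four deterministic policies on $\{s_1,s_2\}$ is a limit point of $\pi_k$.*

*Proof.* In Appendix A.6. ∎

For any true reward in the class, the expected return is affine in the action probabilities at $s_1,s_2$. The learner therefore comes arbitrarily close to both the best and the worst return infinitely often.

**Exact demonstrations.** Add a new initial state at which action $+1$ leads to $\bot$ and action $-1$ leads uniformly to $s_1,s_2$. Let the expert always play $+1$. Now $\hat\rho=\rho_E$, so $\hat\ell$ is the true log-likelihood. The new state multiplies the occupancies of all states $(i,\sigma,\tau)$ by a common positive factor, which cancels in $u_k$. The proof of Theorem 5 for (PIRO) therefore applies unchanged. The true likelihood strictly increases, while the policy off the expert's path cycles forever.

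## 5 A Barrier Algorithm

For independent dictionaries, PIRO's direction can also be produced by a penalty that does not involve the rollouts:
$$\psi_B(u)=2\big\langle\hat\rho,\ u-\log(1+u)\big\rangle\ \ \text{if }\|u\|_\infty\le1,\qquad\psi_B(u)=\infty\ \ \text{otherwise}.$$
Pairs with $\hat\rho=0$ contribute zero. This penalty comes from the variational representation of (4), in the manner of [5]. It makes sense for every linear reward class.

> **Algorithm 1: Barrier Reward Optimization**
>
> **Input:** $\hat\rho$, $r_0\in\mathcal R$, and $\alpha_k$ as in Theorem 2. For $k=0,1,\dots$:
>
> 1. Compute $\pi_k=\pi_{r_k}$ and its occupancy $\rho_k$.
> 2. Let $u_k$ maximize the concave function $2\langle\hat\rho,\log(1+u)\rangle-\langle\hat\rho+\rho_k,u\rangle$ over $u\in\mathcal R$ with $\|u\|_\infty\le1$.
> 3. Set $r_{k+1}=r_k+(1-\gamma)\,\alpha_k\,\langle\hat\rho-\rho_k,u_k\rangle\,u_k$.

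**Theorem 6.** *Let $\mathcal R$ be any linear reward class, of dimension $d$.*

**(a)** *Algorithm 1 never decreases $\hat\ell$, and $\rho_k$ converges to a minimizer $\rho_\infty$ of $G_{\psi_B}$.*

**(b)** *If $\mathcal R$ is built from an independent dictionary, then $u_k$ is the direction in (PIRO), and $G_{\psi_B}=K$.*

**(c)** *Put $\varepsilon_N=\big(2d\log(3N)+2\log(1/\delta)+3\big)/N$. With probability at least $1-\delta$, every $f\in\mathcal R$ with $\|f\|_\infty\le1$ satisfies*
$$|\langle\rho_E-\rho_\infty,f\rangle|\le5\sqrt{\varepsilon_N\langle\hat\rho,f^2\rangle}+4\varepsilon_N .$$
*The same bound holds for the limit of PIRO in Theorem 3(a).*

*Proof.* In Appendix A.7. ∎

For tabular rewards and a deterministic expert, take $f$ to be the indicator of non-expert actions. The limit then puts mass $O(d\log N/N)$ on those actions, for fixed $\delta$.

A supremum-norm ball would restore convergence but lose this rate, by a known weakness of moment matching [6]. Suppose the expert's first action leads to one of two absorbing states with equal probability, and the other action leads to the first of them. Suppose a fraction $\frac12+\xi$ of the demonstrations reach that state, with $\xi>0$. Among policies that initially deviate with probability $p$, the least $\ell_1$ distance to $\hat\rho$ is $2(1-\gamma)p+\gamma|2\xi-p|$. For $\gamma>2/3$ this is minimized at $p=2\xi$, which has order $N^{-1/2}$ with constant probability.

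## 6 Related Work

**Monotone and convergent IRL.** TRRO and PIRO are due to Chen et al. [1]. Zeng et al. [7] analyze Euclidean gradient updates of the likelihood. Arenz et al. [8] and Diwan et al. [9] obtain monotonic improvement of a regularized dual through updates in function space. Schlaginhaufen and Kamgarpour [2] show that the empirical return gap differs from the empirical likelihood under random dynamics, and they study its optimizer over a bounded parameter set. These results do not describe the iterates of a rollout-weighted method on an unbounded objective.

**Unbounded convex objectives.** Hirai and Sakabe [10] show that gradient descent on an unbounded convex function drives the gradient to its minimum-norm value. Sakabe [11] explains this through mirror descent. Theorems 2 and 3(a) use the same duality, together with standard mirror-descent arguments [12, 13]. Theorems 3(b) and 5 show that convergence of the gradient can fail in the metric of PIRO, and Corollary 4 says exactly for which dictionaries.

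**Adversarial imitation.** A quadratic penalty under the expert–learner mixture appears in LS-IQ [14] and in Zhou et al. [15], where it regularizes the reward itself. In [15] the policy is trained on the reward plus a multiple of its square, and the guarantee concerns averaged iterates. Products of rewards also drive our dichotomy, since a dictionary is independent exactly when its rewards are closed under multiplication. Variance-dependent bounds related to Theorem 6(c) are known for mixtures of iterates [16]. The role of our bound is to show that the repair keeps PIRO's statistical benefit, for a single limiting occupancy.

**Complex learning dynamics.** Andrade et al. [17] show that replicator dynamics in matrix games can approximate essentially arbitrary dynamical systems. Reddi et al. [18] show that a changing preconditioner can prevent Adam from converging. Our setting has one learner, exact gradients and a concave objective that strictly increases. The approximation step in our proof is the classical one for neural networks [19].

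## 7 Conclusion

Monotonic improvement does not imply that the policy learned by IRL settles down. For PIRO, independent feature vectors give convergence to a divergence minimizer, and any linear relation permits arbitrary dynamics. A fixed barrier penalty keeps the first behavior and removes the second.

**Limitations.** Our results assume linear rewards, exact policy optimization and exact rollout expectations. The MDP in Theorem 3(b) depends on $N$, and $c_0$ can be very small. We prove that instability is possible, not that it is common. The experiments in [1] use one reward gradient step per iteration. With the zero subgradient, that is an ordinary gradient step and belongs to Sec. 3, so our examples do not contradict those experiments.

**Future work.** It would be useful to know how often cycles occur for generic features, and whether averaging the trust region over a replay buffer removes them.

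## References

[1] Y. Chen et al. Trust region reward optimization and proximal inverse reward optimization algorithm. NeurIPS 2025. arXiv:2509.23135.

[2] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

[3] J. Ho, S. Ermon. Generative adversarial imitation learning. NeurIPS 2016.

[4] J. Lin. Divergence measures based on the Shannon entropy. IEEE Trans. Inf. Theory, 1991.

[5] X. Nguyen, M. Wainwright, M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. IEEE Trans. Inf. Theory, 2010.

[6] G. Swamy et al. Minimax optimal online imitation learning via replay estimation. NeurIPS 2022.

[7] S. Zeng, C. Li, A. Garcia, M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. NeurIPS 2022.

[8] O. Arenz, H. Abdulsamad, G. Neumann. Optimal control and inverse optimal control by distribution matching. IROS 2016.

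[9] A. Diwan et al. Trust region inverse reinforcement learning: Explicit dual ascent using local policy updates. ICML 2026. arXiv:2605.11020.

[10] H. Hirai, K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. FOCS 2024.

[11] K. Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.

[12] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.

[13] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim., 2018.

[14] F. Al-Hafez et al. LS-IQ: Implicit reward regularization for inverse reinforcement learning. ICLR 2023.

[15] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

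[16] S. Li, D. Zhou, W. Zhang. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487.

[17] G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT 2021.

[18] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.

[19] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

[20] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl., 1989.

[21] A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.

## Appendix A: Proofs

### A.1 Two Standard Lemmas

**Lemma 7.** *Let $r'=r+v$. Let $\pi,\pi'$ be the optimal policies for $r,r'$, with occupancies $\rho,\rho'$. Put $E=V(r')-V(r)-\langle\rho,v\rangle$. For every policy $\tilde\pi$ with occupancy $\tilde\rho$,*
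$$\mathrm{KL}(\tilde\rho\|\rho)\le H\,D(\tilde\pi\|\pi),\tag{7}$$
$$D(\tilde\pi\|\pi')-D(\tilde\pi\|\pi)=\langle\rho-\tilde\rho,v\rangle+E=\langle\rho'-\tilde\rho,v\rangle-D(\pi'\|\pi),\tag{8}$$
$$\hat\ell(r')-\hat\ell(r)=\langle\hat\rho-\rho,v\rangle-E\ \ge\ \langle\hat\rho-\rho',v\rangle .\tag{9}$$
*Moreover $E\le\frac H2\|v\|_\infty^2$. If $H\|v\|_\infty\le1$, then also $E\le\frac34H\langle\rho,v^2\rangle$.*

*Proof.* By the chain rule, $\mathrm{KL}(\tilde\rho\|\rho)$ equals $D(\tilde\pi\|\pi)$ plus the divergence between the state marginals. Each state marginal is a mixture of the initial law, with weight $1-\gamma$, and the image of the occupancy under $P$, with weight $\gamma$. By convexity and data processing, the divergence between the marginals is at most $\gamma\,\mathrm{KL}(\tilde\rho\|\rho)$. This gives (7).

Applying (1) to $r$ and $\pi'$ gives $E=\langle\rho'-\rho,v\rangle-D(\pi'\|\pi)$. Subtracting (1) for $(r,\tilde\pi)$ from (1) for $(r',\tilde\pi)$ then gives (8). The definition of $\hat\ell$ gives (9).

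By (7) and the Gibbs variational principle,
$$E\le\langle\rho'-\rho,v\rangle-H^{-1}\mathrm{KL}(\rho'\|\rho)\le H^{-1}\log\langle\rho,e^{Hv}\rangle-\langle\rho,v\rangle .$$
The first bound on $E$ is now Hoeffding's lemma. The second follows from $\log t\le t-1$ and from $e^t\le1+t+\frac34t^2$ for $|t|\le1$. ∎

**Lemma 8.** *Let $G$ be continuous on $\Omega$, with $\liminf G(\rho_k)=\min_\Omega G$. Suppose $D(\pi^*\|\pi_k)$ converges whenever $\rho^{\pi^*}$ minimizes $G$. Then $\rho_k$ converges to a minimizer of $G$.*

*Proof.* Take a subsequence along which $G(\rho_k)\to\min G$ and $\pi_k\to\pi^*$. The occupancy is continuous in the policy, so $\rho^{\pi^*}$ is a minimizer. We have $D(\pi^*\|\pi_k)\to0$ along the subsequence, and hence along the whole sequence. Now apply (7). ∎

### A.2 Proof of Proposition 1

If the sample is matchable, then $V(r)\ge\langle\hat\rho,r\rangle$ on $\mathcal R$, so $\hat\ell\le0$. Otherwise, separation gives $f\in\mathcal R$ with $\langle\hat\rho,f\rangle>\max_\Omega\langle\rho,f\rangle$. Since $\mathcal H\le\log|\mathcal A|$, we get $\hat\ell(tf)\to\infty$ as $t\to\infty$.

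The orthogonal projections onto a fixed subspace, over all positive diagonal inner products, have uniformly bounded operator norms [20]. The function projected in (PIRO) takes values in $[-1,1]$. Hence $\|u_k\|_\infty\le U$ for some $U\ge1$ that depends only on $\mathcal R$. Optimality of $u_k$ says
$$\langle\hat\rho-\rho_k,f\rangle=\langle\hat\rho+\rho_k,u_kf\rangle\quad\text{for all }f\in\mathcal R.\tag{10}$$
For $\eta\le1/(HU)$, Lemma 7 therefore gives
$$\hat\ell(r_{k+1})-\hat\ell(r_k)\ge\eta\|u_k\|_k^2-\tfrac34H\eta^2\|u_k\|_k^2\ge\tfrac\eta4\|u_k\|_k^2.\tag{11}$$

Suppose the sample is matchable. Then (11) forces $\|u_k\|_k\to0$, and (10) gives $\langle\hat\rho-\rho_k,f\rangle\to0$ for every $f\in\mathcal R$.

The entropy is a continuous, strictly concave function on $\Omega$ [3, Lemma 3.1]. Let $\rho^\circ$ be its unique maximizer among matching occupancies. Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, where the constant depends only on the constraint matrix. It yields $\rho_k^\circ\in\Omega$ that agree with $\rho_k$ on $\mathcal R$ and converge to $\rho^\circ$. Since $\rho_k$ is optimal for $r_k\in\mathcal R$, its entropy is at least that of $\rho_k^\circ$. So every limit point of $\rho_k$ is a matching occupancy of maximum entropy, and equals $\rho^\circ$. ∎

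### A.3 Proof of Theorem 2

Write $G=G_\psi$, which is continuous and nonnegative. Put $\Delta_k=\langle\hat\rho-\rho_k,u_k\rangle$. Then $G(\rho_k)\le\Delta_k\le2U$, so $\sum\eta_k^2<\infty$ under both rules.

Let $\rho^*=\rho^{\pi^*}$ minimize $G$. Using $u_k$ in (3) at $\rho^*$ gives $G(\rho^*)\ge G(\rho_k)+\langle\rho_k-\rho^*,u_k\rangle$. By Lemma 7,
$$D(\pi^*\|\pi_{k+1})\le D(\pi^*\|\pi_k)-\eta_k\big(G(\rho_k)-G(\rho^*)\big)+\tfrac12HU^2\eta_k^2 .$$
Thus $D(\pi^*\|\pi_k)$ converges, and $\sum\eta_k(G(\rho_k)-G(\rho^*))<\infty$.

Suppose $G(\rho_k)-G(\rho^*)$ were eventually bounded away from zero. Then so would be $\Delta_k$, and $\sum\eta_k=\infty$ under both rules, a contradiction. Lemma 8 now gives convergence.

Under the second rule, (9) gives
$$\hat\ell(r_{k+1})-\hat\ell(r_k)\ge\eta_k\Delta_k-\tfrac12HU^2\eta_k^2=\eta_k\Delta_k(1-\alpha_k/2)\ge0.\qquad∎$$

### A.4 Proof of Theorem 3(a)

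The problem defining $u_k$ separates over cells. On a cell $C$,
$$u_k=\frac{\hat\rho(C)-\rho_k(C)}{\hat\rho(C)+\rho_k(C)} .$$
Hence $\|u_k\|_\infty\le1$, and (11) shows that $\hat\ell$ is nondecreasing.

Write $a=\hat\rho(C)$ and $b=\rho(C)$. The corresponding term of (4) has derivative $(b-a)/(a+b)$ in $b$, so $u_k=-\nabla K(\rho_k)$. Its second derivative is $2a/(a+b)^2$, which lies in $[0,1/(2b)]$. So $K$ is convex. Comparing second derivatives with those of $\frac12b\log b$ gives
$$K(\rho)-K(\rho_k)+\langle\rho-\rho_k,u_k\rangle\le\frac12\sum_C\Big[\rho(C)\log\frac{\rho(C)}{\rho_k(C)}-\rho(C)+\rho_k(C)\Big]\le\frac12\mathrm{KL}(\rho\|\rho_k).$$
For the last step, add the nonnegative bracket for the set of unlabeled pairs and apply data processing.

Use this bound at $\rho_{k+1}$, convexity at $\rho^\pi$, and (7). For every policy $\pi$ we obtain
$$\langle\rho_{k+1}-\rho^\pi,u_k\rangle\le K(\rho^\pi)-K(\rho_{k+1})+\tfrac H2D(\pi_{k+1}\|\pi_k).$$
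Since $H\eta_k\le1$, identity (8) yields
$$D(\pi\|\pi_{k+1})-D(\pi\|\pi_k)\le\eta_k\big(K(\rho^\pi)-K(\rho_{k+1})\big).$$
Taking $\pi=\pi_k$ shows that $K(\rho_k)$ is nonincreasing. Taking a policy $\pi^*$ that minimizes $K$ shows that $D(\pi^*\|\pi_k)$ is nonincreasing. Summing gives
$$K(\rho_k)-\min_\Omega K\le\frac{D(\pi^*\|\pi_0)}{\eta_0+\dots+\eta_{k-1}} .$$
Lemma 8 gives convergence. If $r_0=0$, then $\pi_0$ is uniform and $D(\pi^*\|\pi_0)\le\log|\mathcal A|$. ∎

### A.5 Proof of Theorem 3(b)

Number the dictionary by $Y=\{1,\dots,|Y|\}$. Put
$$\kappa=\delta/N,\qquad c_y=(1-\gamma)\gamma^{y-1},\qquad\beta_j=\gamma^{(j-1)|Y|}.$$
Then $\sum_{j\le J}\sum_y\beta_jc_y<1$ for every $J$. Let $\mathcal B\subset\mathbb R^Y$ be the open box given by $0<w_y<c_y$.

**Step 1: a relation that changes second moments.** We claim that some $z\in\mathbb R^Y$ satisfies
$$\sum_yz_y\phi_y=0,\qquad Z:=\sum_yz_y\phi_y\phi_y^\top\ne0 .$$
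Let $\mathcal E\subseteq\mathbb R^Y$ be the space of functions $y\mapsto\theta\cdot\phi_y$. The linear relations form $\mathcal E^\perp$, which is nonzero by assumption. If $Z=0$ for all relations, then $\mathcal E$ is closed under pointwise products.

The $\phi_y$ are distinct and nonzero, so some $f\in\mathcal E$ takes distinct nonzero values. By the Vandermonde determinant, $f,f^2,\dots,f^{|Y|}$ are linearly independent. Closure under products would thus force $\mathcal E=\mathbb R^Y$, a contradiction.

**Step 2: an activation function.** For $w$ in the closure of $\mathcal B$, define
$$b(w)=\sum_y(c_y-w_y)\phi_y,\qquad M(w)=\sum_y\Big(\frac{2-\kappa}{\kappa}c_y+w_y\Big)\phi_y\phi_y^\top,\qquad\vartheta(w)=M(w)^{-1}b(w).$$
The matrices $M(w)$ are uniformly positive definite. Since the $\phi_y$ span $\mathbb R^n$ and $Z\neq0$, some vector $v$ with positive entries has $ZM(c)^{-1}\sum_yv_y\phi_y\ne0$. For small $t>0$, the point $w^0=c-tv$ lies in $\mathcal B$ and satisfies $Z\vartheta(w^0)\ne0$. Fix such a point. In particular $b^0:=b(w^0)\ne0$.

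Let $I$ be an open interval around $0$ on which $w^0+tz\in\mathcal B$. Along this line,
$$\vartheta(w^0+tz)=\big(M(w^0)+tZ\big)^{-1}b^0 .$$
The derivative at $t=0$ is $-M(w^0)^{-1}Z\vartheta(w^0)\ne0$. So for some $y^*\in Y$, the function
$$h(t)=\phi_{y^*}\cdot\vartheta(w^0+tz)$$
is nonconstant. Simultaneous diagonalization of $M(w^0)$ and $Z$ writes $h$ as a linear combination of functions $1/(1+\lambda t)$. A nonconstant rational function with a finite limit at infinity is not a polynomial. Thus $h$ is smooth on $I$, and none of its derivatives vanishes identically there.

**Step 3: approximation.** Consider the functions $q\mapsto h(L(q))$, where $L$ is affine and maps $[-m,m]^m$ into $I$. Their span is dense in $C^1([-1,1]^m)$. Indeed, for every multi-index $\nu$ and every $t\in I$,
$$\partial_p^\nu\,h(t+p\cdot q)\big|_{p=0}=h^{(|\nu|)}(t)\,q^\nu .$$
The left side is a $C^1$ limit of finite differences in $p$, and we can choose $t$ with $h^{(|\nu|)}(t)\ne0$. So the closed span contains all polynomials, which are dense.

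Choose indices $i_j\in\{1,\dots,m\}$, nonzero numbers $a_j$ and affine maps $L_j$ as above, for $j=1,\dots,J$, such that
$$F^0_i(q)=\sum_{j:\,i_j=i}a_j\,h(L_j(q))$$
satisfies $\|F^0-F\|_{C^1}<\varepsilon/2$. By adding small terms, we may assume that every $i$ occurs among the $i_j$. Define affine maps
$$w_j(q)=w^0+L_j(q)\,z+\alpha\,\frac{a_j}{\beta_j}\,q_{i_j}\,e_{y^*}.$$
For all small $\alpha>0$, they send $[-m,m]^m$ into $\mathcal B$.

**Step 4: the MDP.** Besides $s_1,\dots,s_m$, there are two kinds of states.

- A deterministic *corridor* passes through one state with each label $(j,y)$, in lexicographic order. It ends in an absorbing state with reward zero.
- There is one absorbing *trap* with each label $(j,y)$, and one further absorbing trap with reward zero.

Each $s_i$ has reward zero, and actions matter only at these states. From $s_i$, action $a$ enters the corridor with probability $1-\kappa$. It enters trap $(j,y)$ with probability $\kappa\beta_j\,w_j(mae_i)_y$, and the zero trap otherwise. These are valid probabilities because $w_j(mae_i)\in\mathcal B$.

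With probability $(1-\kappa)^N\ge1-\delta$, all demonstrations follow the corridor, and so visit every label. We work on this event.

**Step 5: the update.** Let $q_i=\tanh x_i$ be the mean action at $s_i$. Since $w_j$ is affine, the average of $w_j(mae_i)$ over the initial state and the action is $w_j(q)$. The state occupancies are therefore as follows.

| State | Sample | Learner |
|---|---|---|
| corridor $(j,y)$ | $\gamma\beta_jc_y$ | $(1-\kappa)\gamma\beta_jc_y$ |
| trap $(j,y)$ | $0$ | $\kappa\gamma\beta_j\,w_j(q)_y$ |

The problem defining $u_k$ separates over blocks. Block $j$ maximizes
$$\kappa\gamma\beta_j\Big[\theta\cdot b(w_j(q))-\tfrac12\theta^\top M(w_j(q))\,\theta\Big]$$
over $\theta\in\mathbb R^n$. Hence $\theta_j^{k+1}=\theta_j^k+\eta_k\vartheta(w_j(q^k))$.

A trap with reward $r$ has soft value $H(r+\log2)$. Both actions enter the corridor with the same probability, so the corridor and the $\log2$ terms cancel in the difference of their $Q$-values. Thus
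$$x_i=\frac{\gamma\kappa H}2\sum_{j,y}\beta_j\big[w_j(me_i)-w_j(-me_i)\big]_y\;\theta_j\cdot\phi_y=c_0\sum_{j:\,i_j=i}a_j\,\theta_j\cdot\phi_{y^*},$$
where $c_0=\gamma\kappa Hm\alpha$. The terms containing $z$ vanish because $\sum_yz_y\phi_y=0$. This formula shows that every $x\in\mathbb R^m$ is realized. It also gives the recursion in (5), with
$$\tilde F_i(q)=\sum_{j:\,i_j=i}a_j\,\phi_{y^*}\cdot\vartheta(w_j(q)).$$
As $\alpha\to0$, we have $\tilde F\to F^0$ in $C^1$. So $\|\tilde F-F\|_{C^1}\le\varepsilon$ for small $\alpha$.

**Step 6: monotonicity.** By (9),
$$\hat\ell(r_{k+1})-\hat\ell(r_k)\ge\eta_k\kappa\gamma\sum_j\beta_j\;b\big(w_j(q^{k+1})\big)^\top M\big(w_j(q^k)\big)^{-1}b\big(w_j(q^k)\big).$$
As $\alpha\to0$, $b(w_j(q))\to b^0\ne0$ uniformly in $q$. The matrices lie in a fixed compact set of positive definite matrices. For small $\alpha$, every summand is therefore positive for all $q^k,q^{k+1}\in[-1,1]^m$. This choice of $\alpha$ does not depend on the step sizes. ∎

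### A.6 Proofs of Corollary 4 and Theorem 5

Both results rest on one planar lemma. Put $W(x)=\log\cosh x_1+\log\cosh x_2$.

**Lemma 9.** *Let $\bar q\in[0,1)$, and let $F:[-1,1]^2\to\mathbb R^2$ be continuous. Suppose that:*

1. *$q\cdot F(q)>0$ whenever $\|q\|_\infty>\bar q$;*
2. *$q_1F_2(q)<0$ whenever $|q_1|\ge0.9$, and $q_2F_1(q)>0$ whenever $|q_2|\ge0.9$.*

*Let $x^{k+1}=x^k+t_kF(q^k)$ with $q^k=\tanh x^k$, where the $t_k>0$ are bounded and $\sum t_k=\infty$. If $W(x^0)>2\log\cosh(\operatorname{artanh}\bar q)$, then all four corners of the square are limit points of $q^k$.*

*Proof.* There is $q'>\bar q$ such that $W(x)\ge W(x^0)$ implies $\|\tanh x\|_\infty\ge q'$. By compactness, $q\cdot F(q)\ge c>0$ whenever $\|q\|_\infty\ge q'$. The function $W$ is convex with gradient $\tanh x$. By induction, $W(x^{k+1})\ge W(x^k)+ct_k$. Hence $\|x^k\|_2\to\infty$.

By the second hypothesis and compactness, there are $C,c'>0$ with
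$$x_1F_2(\tanh x)-x_2F_1(\tanh x)\le C-2c'\|x\|_2\quad\text{for all }x.$$
The steps are bounded, so the signed angle from $x^k$ to $x^{k+1}$ tends to zero. For large $k$, its sine is
$$\frac{t_k\big(x_1^kF_2(q^k)-x_2^kF_1(q^k)\big)}{\|x^k\|_2\,\|x^{k+1}\|_2}\le-\frac{c't_k}{\|x^{k+1}\|_2}.$$
Now $\|x^{k+1}\|_2=O(1+t_0+\dots+t_k)$, and $\sum_kt_k/(1+t_0+\dots+t_k)=\infty$ by the Abel–Dini theorem. So the polar angle of $x^k$ tends to $-\infty$ in vanishing increments. Every direction is therefore a limit point of $x^k/\|x^k\|_2$. The four diagonal directions give the four corners. ∎

**Proof of Corollary 4.** The independent case is Theorem 3(a). In the dependent case, apply Theorem 3(b) with $m=2$ and $F(q)=(q_1/2+q_2,\ q_2/2-q_1)$. Every sufficiently close $\tilde F$ satisfies the hypotheses of Lemma 9 with $\bar q=1/2$. Choose an initial reward for which $W(x^0)$ is large. The policy at the initial states then fails to converge, and so does the occupancy. ∎

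**Proof of Theorem 5.** Let $x_i$ be the logit at $s_i$, as in Theorem 3. Put $q_i=\tanh x_i$ and $\omega=\gamma\kappa/24$. State $(i,\sigma,\tau)$ has occupancy $\frac\omega2\big(B_{i\sigma}(q)+\tau A_{i\sigma}(q)\big)$, and all demonstrated features are zero. So $\Sigma$ is diagonal, and
$$g_{i\sigma}=-\omega A_{i\sigma}(q),\qquad\Sigma_{i\sigma,i\sigma}=\omega B_{i\sigma}(q).$$
On the square $[-1,1]^2$ we have $A_{i\sigma}\ge2$ and $\frac52\le B_{i\sigma}\le\frac{19}2$.

Every coordinate of $g$ is negative for every policy. By (9), any update that decreases all four parameters strictly increases $\hat\ell$. Taking the difference of the two $Q$-values at $s_i$ gives
$$x_i=\frac{\gamma\kappa H}{12}\,(\theta_{i+}-\theta_{i-}).$$
The initial policy is non-uniform, so $x^0\ne0$. It remains to show that each update decreases all parameters and satisfies Lemma 9 with $\bar q=0$.

*The update (PIRO).* Here $\theta_{i\sigma}$ changes by $-\eta_kA_{i\sigma}/B_{i\sigma}<0$. Since
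$$\frac{3-q_i}{6-L_i}-\frac{3+q_i}{6+L_i}=\frac{6(L_i-2q_i)}{36-L_i^2},$$
the logits follow the recursion of Lemma 9 with $t_k=\gamma\kappa H\eta_k/2$ and
$$F(q)=\Big(\frac{q_1/2+q_2}{36-L_1^2},\ \frac{q_2/2-q_1}{36-L_2^2}\Big).$$
Both denominators lie in $[23,36]$, so the second hypothesis holds. For the first, every $q\ne0$ has
$$q\cdot F(q)\ge\Big[\frac1{72}-\frac12\Big(\frac1{23}-\frac1{36}\Big)\Big]\|q\|_2^2=\Big(\frac1{36}-\frac1{46}\Big)\|q\|_2^2>0 .$$

*The update (6).* Here $g^\top\Sigma g=\omega^3S^2$, where $S>0$ and
$$S^2=\sum_{i,\sigma}B_{i\sigma}A_{i\sigma}^2=216+42\|q\|_2^2\in[216,300].$$
With $\mu=\frac83\sqrt\omega$, the parameter $\theta_{i\sigma}$ changes by
$$-\eta_k\,\omega A_{i\sigma}\Big(2-\frac{8B_{i\sigma}}{3S}\Big).$$
This is negative, because $8B_{i\sigma}\le76<6S$. Using $B_{i+}A_{i+}-B_{i-}A_{i-}=12q_i+6L_i$, we obtain the recursion of Lemma 9 with $t_k=\frac43\gamma\kappa H\omega\,\eta_k$ and
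$$F(q)=\frac1S\big(\lambda q_1+q_2,\ \lambda q_2-q_1\big),\qquad\lambda=\frac92-\frac S4\in\Big(0,\frac56\Big).$$
Then $q\cdot F(q)=\lambda\|q\|_2^2/S>0$ for $q\ne0$. The second hypothesis holds because $\lambda<0.9$. ∎

### A.7 Proof of Theorem 6

**(a)** This is Theorem 2 with $\psi=\psi_B$, $U=1$ and the second step rule.

**(b)** On a cell with $a=\hat\rho(C)$ and $b=\rho(C)>0$, we maximize $2a\log(1+u)-(a+b)u$ over $[-1,1]$. The maximizer is $(a-b)/(a+b)$, including when $a=0$. The maximum is the corresponding term of (4). The identity $G_{\psi_B}=K$ extends to all of $\Omega$ by continuity.

**(c)** Fix $u\in\mathcal R$ with $\|u\|_\infty\le1$. Let $X_i\in[-1,1]$ be the normalized discounted sum of $u$ along demonstration $i$. Then $\mathbb EX_i=\langle\rho_E,u\rangle$, and Jensen's inequality gives $\frac1N\sum_iX_i^2\le\langle\hat\rho,u^2\rangle$. Since $e^{x/2-x^2/4}\le1+x/2$ on $[-1,1]$, independence gives
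$$\mathbb E\exp\Big(\frac N2\Big[\langle\hat\rho-\rho_E,u\rangle-\tfrac12\langle\hat\rho,u^2\rangle\Big]\Big)\le1 .$$
The bracket is $3$-Lipschitz in $u$ on the unit ball of $(\mathcal R,\|\cdot\|_\infty)$. That ball has a $1/N$-net of size at most $(3N)^d$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\langle\hat\rho-\rho_E,u\rangle\le\tfrac12\langle\hat\rho,u^2\rangle+\varepsilon_N\quad\text{for all }u\in\mathcal R\text{ with }\|u\|_\infty\le1.\tag{12}$$

The identity $t-\log(1+t)=\int_0^t\frac{s}{1+s}\,ds$ gives $\psi_B(u)\ge\frac12\langle\hat\rho,u^2\rangle$. It also gives $\psi_B(u)\le2\langle\hat\rho,u^2\rangle$ when $\|u\|_\infty\le\frac12$. By (12) and the first bound,
$$G_{\psi_B}(\rho_\infty)\le G_{\psi_B}(\rho_E)\le\varepsilon_N.$$
By the second bound, whenever $\|u\|_\infty\le\frac12$,
$$\langle\hat\rho-\rho_\infty,u\rangle\le\varepsilon_N+2\langle\hat\rho,u^2\rangle .$$
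Add (12) for $-u$, and take $u=\pm tf$ with $0<t\le\frac12$. Writing $v=\langle\hat\rho,f^2\rangle$, we get
$$|\langle\rho_E-\rho_\infty,f\rangle|\le\frac{2\varepsilon_N}t+\frac52\,tv .$$
If $v\ge4\varepsilon_N$, take $t=\sqrt{\varepsilon_N/v}$. Otherwise take $t=\frac12$. In both cases the right side is at most $5\sqrt{\varepsilon_Nv}+4\varepsilon_N$.

The argument used only that $\rho_\infty$ minimizes $G_{\psi_B}$. By (b), it also applies to the limit in Theorem 3(a). ∎
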